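# Sparse Precision Matrices Are as Hard to Estimate under Missingness at Random as under Arbitrary Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of a well-conditioned Gaussian precision matrix with $d$ nonzero entries per row when every pair of variables is observed with probability at least $\gamma^2$, whatever the values of the data. If values are missing completely at random, $O(\gamma^{-2}d^2\log p)$ samples suffice. We prove that if they are missing at random, the sample complexity is $\gamma^{-\Theta(d)}\log p$, for $e^{-d}\le\gamma\le\gamma_0$ and $p$ at least a fixed power of $d$. Here $\gamma_0$ is an absolute constant. The lower bound holds for a sequential mechanism known to the statistician, and the matching upper bound holds for unknown mechanisms that may depend on the missing values. We also show that the element-wise minimax rate for the covariance matrix is $\log(1/\gamma)/\log(n/\log p)$ in both settings.

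## 1. Introduction

The zeros of a Gaussian precision matrix describe the conditional independences among the variables. When the matrix is sparse, it can be estimated from a number of complete samples that is polynomial in the degree $d$ and logarithmic in the dimension $p$ (Ravikumar et al., 2011; Cai et al., 2011).

With many variables, complete samples are rare. Kolar & Xing (2012) showed that they are not needed if each entry is observed independently with probability $\gamma$. Every covariance can be estimated from the samples in which its two variables appear, and the required sample size grows by a factor of $\gamma^{-2}$. Their analysis assumes that values are missing completely at random (MCAR). The standard assumption in practice is the weaker one of missingness at random (MAR), which lets the pattern depend on the observed values (Rubin, 1976). It underlies likelihood methods such as that of Städler & Bühlmann (2012).

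Kolar and Xing left two problems: to extend their guarantees to MAR, for which they proposed weighting in the manner of Robins et al. (1994), and to find lower bounds with the right dependence on $\gamma$.

In this work we address the two problems together. We keep the property on which the MCAR theory rests, that each pair is observed with probability at least $\gamma^2$, and require it conditionally on every value of the data. The resulting picture is as follows.

| Mechanism | Samples for the precision matrix | Element-wise error for the covariance |
|---|---|---|
| MCAR (earlier work) | $O(\gamma^{-2}d^2\log p)$ | $O\big(\sqrt{\log p/(n\gamma^2)}\big)$ |
| MAR, even if known | $\gamma^{-\Theta(d)}\log p$ | $\Theta\big(\log(1/\gamma)/\log(n/\log p)\big)$ |
| Arbitrary and unknown | $\gamma^{-\Theta(d)}\log p$ | $\Theta\big(\log(1/\gamma)/\log(n/\log p)\big)$ |

The main contribution is the pair of lower bounds in the middle row. They apply to every estimator, so no weighting scheme, imputation method or likelihood maximizer extends the MCAR guarantees under this condition. In the worst case, assuming MAR and knowing the mechanism improve only the constants hidden in the table.

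## 2. Problem setup and ignorability

Let $X\sim N(0,\Sigma)$ in $\mathbb R^p$ and $\Omega=(\omega_{ab})=\Sigma^{-1}$. Write $\mathcal U(d,M)$ for the precision matrices with eigenvalues in $[1/M,M]$ and at most $d$ nonzero entries per row. The element-wise maximum norm is $|\cdot|_\infty$, and $\|\cdot\|$ is the Euclidean or spectral norm.

A *mechanism* is a conditional distribution $\pi(r\mid x)$ for the set $R\subseteq\{1,\dots,p\}$ of observed variables. The data are $n$ independent copies of $(R,X_R)$, and we put $N=n/\log p$. Let $\Pi(\gamma)$ be the set of mechanisms that satisfy *pairwise positivity*:
$$\mathbb P[a,b\in R\mid X=x]\ge\gamma^2\qquad\text{for all }a,b\text{ and all }x. \tag{1}$$

A mechanism is MCAR if $\pi(r\mid x)$ does not depend on $x$, and MAR if it depends only on $x_r$. It is *sequential* if it reveals variables one at a time and bases each decision on independent coins and on the values already revealed. These are essentially the randomized monotone mechanisms of Robins & Gill (1997). They are MAR: with the coins fixed, a run that produces $r$ on $x$ also produces $r$ on every vector that agrees with $x$ on $r$.

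Under MAR the mechanism cancels from likelihood ratios. For two covariance matrices and a common mechanism, the likelihood ratio at $(r,x_r)$ is the ratio of the two Gaussian marginal densities at $x_r$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. The constants $c_0,C_0,d_0,M_0,N_0,\gamma_0,\lambda_0$ are absolute and fixed.

## 3. A tail estimator and related procedures

The upper bounds use a two-step estimator that needs no knowledge of the mechanism beyond (1). Define $z(y)\ge0$ by $\mathbb P[|N(0,1)|>z(y)]=y$, and let $n_0=\lceil30\log p\rceil$.

For $V=X_a\pm X_b$, let $V^*$ be the $n_0$-th largest sample value of $|V|\,\mathbb 1\{a,b\in R\}$. Estimate $\operatorname{Var}V$ by $\hat v_\pm=(V^*/z(n_0/2n))^2$, and set
$$\hat\Sigma_{ab}=(\hat v_+-\hat v_-)/4. \tag{2}$$
Given a bound $\Delta$ on $|\hat\Sigma-\Sigma|_\infty$, estimate column $a$ of $\Omega$ by the linear program of Cai et al. (2011):
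$$\hat\omega_a\in\arg\min\big\{|\omega|_1:\ |\hat\Sigma\omega-e_a|_\infty\le\Delta M\sqrt d\big\}. \tag{3}$$

### 3.1. Related procedures and results

Under general MCAR mechanisms, pairwise estimators attain parametric rates (Cai & Zhang, 2016; Park et al., 2020). Combining their element-wise error with (3) gives the first row of the table. Bhattacharyya et al. (2025) showed that pairwise observation also gives polynomial sample complexity under known coordinate-wise self-censoring, which is not MAR.

For non-monotone MAR, the guarantees of Sun & Tchetgen Tchetgen (2018) and Zou et al. (2026) assume that the probability of a *complete* sample is bounded below. That assumption fails in high dimensions even for independent deletions. Kenward & Molenberghs (1998) pointed out that the expected information under MAR depends on the mechanism.

Ma et al. (2024) showed that Gaussian parameters remain estimable at logarithmic rates when values are missing not at random. Verchand et al. (2026) treated covariance matrices in that model. The use of Gaussian tails in (2) is an idea from this line of work, and we claim little novelty for it. Their logarithmic lower bounds use mechanisms that look at the values they hide, so they do not apply to MAR. We know of no earlier exponential lower bound under MAR and (1).

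Our mechanism stops a random walk when it reaches a chosen value. This is related to the classical idea of sampling to a foregone conclusion (Anscombe, 1954).

## 4. Theoretical results

We begin with the deviation bound for the estimators of Section 3.

**Lemma 1.** *Let $\Omega\in\mathcal U(d,M)$, $\pi\in\Pi(\gamma)$, $p\ge2$ and $N\ge N_0$. Put $\Delta=CM\log(2/\gamma)/\log N$. With probability at least $1-1/p$,*
$$|\hat\Sigma-\Sigma|_\infty\le\Delta\qquad\text{and}\qquad|\hat\Omega-\Omega|_\infty\le2dM^2\Delta .$$

*Proof.* Let $V$ have variance $v>0$. Put $z_1=z(n_0/2n)$ and $z_2=z(\min\{1,2n_0/(n\gamma^2)\})$. The number of observed values of $|V|$ above $z_1\sqrt v$ has mean at most $n_0/2$. If $z_2>0$, the number above $z_2\sqrt v$ has mean at least $2n_0$, by (1). Chernoff's bound gives $z_2\le V^*/\sqrt v\le z_1$ for all $V$, except with probability $4p^2e^{-n_0/6}\le1/p$.

The function $e^{z^2/2}\,\mathbb P[|N(0,1)|>z]$ is decreasing, so $z_1^2-z_2^2\le2\log(4/\gamma^2)$. Also $z_1^2\ge c\log N$ and $v\le4M$. This proves the first bound.

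Each column $\omega_a$ of $\Omega$ has $|\omega_a|_1\le M\sqrt d$, so it is feasible in (3). Hence $|\hat\omega_a|_1\le M\sqrt d$ and $|\Sigma\hat\omega_a-e_a|_\infty\le2\Delta M\sqrt d$. Multiplying by $\Omega$ proves the second bound. ∎

Our main results show that this slow convergence is unavoidable under MAR.

**Theorem 2.** *Let $M\ge M_0$, $d\ge d_0$, $p\ge d^{36}$ and $e^{-d}\le\gamma\le\gamma_0$. There is a sequential mechanism $\pi\in\Pi(\gamma)$ with the following property. If*
$$n\le\gamma^{-cd}\log p,$$
*then every estimator $\tilde\Omega$, which may depend on $\pi$, satisfies*
$$\sup_{\Omega\in\mathcal U(d,M)}\mathbb P\big[|\tilde\Omega-\Omega|_\infty\ge c\big]\ge\tfrac12 .$$

The proof shows that absent edges cannot be told apart from edges of constant strength. The same lower bound follows for the spectral and Frobenius norms.

**Theorem 3.** *Let $M\ge M_0$, $\gamma\le\gamma_0$, $N\ge N_0$, $d\ge C\log N$ and $p\ge(\log N)^{20}$. There is a sequential mechanism $\pi\in\Pi(\gamma)$, depending on these parameters, under which every estimator $\tilde\Sigma$ satisfies*
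$$\sup_{\Omega\in\mathcal U(d,M)}\mathbb P\Big[|\tilde\Sigma-\Sigma|_\infty\ge c\min\Big\{1,\frac{\log(1/\gamma)}{\log N}\Big\}\Big]\ge\tfrac12 .$$

For fixed $M$, Lemma 1 or the zero estimator attains this rate over all of $\Pi(\gamma)$.

For the precision matrix, let $n_{\rm all}$ be the least $n$ at which some estimator has element-wise error below $\kappa$ with probability at least $3/4$, uniformly over $\mathcal U(d,M)$ and $\Pi(\gamma)$. Define $n_{\rm MAR}$ in the same way for the MAR members of $\Pi(\gamma)$, with the mechanism given to the estimator. Lemma 1 and Theorem 2 give the following.

**Corollary 4.** *Under the conditions of Theorem 2, for $\kappa\le c$,*
$$\gamma^{-cd}\log p\ \le\ n_{\rm MAR}\ \le\ n_{\rm all}\ \le\ \gamma^{-CM^3d/\kappa}\log p .$$

Both theorems come from one construction, which is proved in Section 5.

**Proposition 5.** *For all integers $\lambda\ge\lambda_0$ and $1\le K\le\lambda^2$, there are covariance matrices $\Sigma^+,\Sigma^-$ of dimension $p_0\le C_0\lambda^{18}$ and a sequential mechanism such that:*

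1. *$\Omega^\pm\in\mathcal U(C_0(K+\lambda),M_0)$.*
2. *$|\Sigma^+-\Sigma^-|_\infty\ge c_0/K$, $\omega^+_{12}=0$ and $|\omega^-_{12}|\ge c_0$.*
3. *For every $x$, each variable is observed with probability at least $1/4$, and each pair with probability at least $\exp(-C_0\lambda^2/K)$.*
4. *The two laws of $(R,X_R)$ are within total variation distance $e^{-\lambda^2/4}$.*

*Proof of Theorems 2 and 3.* We may assume $C_0\ge1$. For Theorem 2 take
$$K=\lfloor d/(2C_0)\rfloor,\qquad\lambda=\big\lfloor\sqrt{K\log(1/\gamma)/(2C_0)}\big\rfloor .$$
Here $\gamma\ge e^{-d}$ gives $\lambda\le d/(2C_0)$. For Theorem 3 take
$$\lambda=\big\lceil2\sqrt{\log(8N)}\big\rceil,\qquad K=\lceil C_0\lambda^2/\log(1/\gamma)\rceil .$$
In both cases the hypotheses give $\lambda\ge\lambda_0$, $1\le K\le\lambda^2$ and
$$C_0(K+\lambda)\le d,\qquad e^{-C_0\lambda^2/K}\ge\gamma^2,\qquad p\ge p_0^2,\qquad ne^{-\lambda^2/4}\le\tfrac18\log p .$$

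Form $\lfloor p/p_0\rfloor\ge\sqrt p/2$ independent blocks. Give each the covariance $\Sigma^+$ or $\Sigma^-$ according to an independent fair sign, and run the mechanism independently in each. Any remaining variables are independent standard normals and are always observed. Pairs from different blocks are observed with probability at least $1/16$, so (1) holds.

Coupling the $n$ samples one by one shows that the Bayes error for each sign is at least $\frac12(1-e^{-\lambda^2/4})^n\ge\frac12p^{-1/4}$. The posterior factorizes over blocks, so any rule recovers all the signs with probability at most $\exp(-p^{1/4}/4)\le1/2$. By part 2, an error below $c_0/2$ for $\Omega$, or below $c_0/(2K)$ for $\Sigma$, would recover all the signs. ∎

## 5. Analysis of the hard mechanism

The variables form two sides, $Y$ and $Z$, and the hypotheses differ in the sign of the covariance between the sides. The log-likelihood ratio is approximately a multiple of $\langle S,T\rangle$, where $S,T\in\mathbb R^4$ summarize what has been revealed on each side. A variable that moves $T$ in a direction orthogonal to $S$ can be revealed without giving information, and conversely. The mechanism creates such orthogonality by stopping a random walk extremely close to zero.

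The difficulty is that (1) must hold for every $x$, and given $x$ the walk may drift away from zero. We arrange the correlations so that, whatever the drifts, one of a bounded number of plans makes them point toward zero.

Put
$$t=\lambda/\sqrt K\in[1,\lambda],\qquad m=\lambda^{13},\qquad L=\lambda^2,\qquad w=(K\lambda^{16})^{-1/2}\le\lambda^{-8}.$$
Below, $\theta>0$ is a sufficiently small absolute constant, and $\lambda_0$ is chosen last.

### 5.1. The two distributions

**A weighted forest.** The forest has two identical *halves*, each consisting of $K$ complete $\lambda$-ary trees of depth 16. A *layer* is the set of nodes at one depth in one half.

In each half, choose disjoint ordered sets $F_1,\dots,F_L$ of $m$ leaves each. A leaf $u\in F_\nu$ has weight $w_u=2^{-\nu}w$. The other leaves have weight $w$ and form the *bulk* of that half. An internal node $u$ has $w_u^2=2\sum_vw_v^2$, where the sum is over its children. Then
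$$\tfrac12\le\sum_{u\in\text{layer}}w_u^2\le2^{16},\qquad K^{-1/2}\le\max_uw_u\le2^8K^{-1/2}. \tag{4}$$

**Variables at a node.** Split $\{1,2,3,4\}$ into the *groups* $\{1,2\}$ and $\{3,4\}$. Each node carries two vectors.

- The $Y$-vector $(Y_1,\dots,Y_4)$ has covariance $C_Y$, with ones on the diagonal and $1/2$ elsewhere.
- The $Z$-vector consists of $Z_1,\dots,Z_4$ and sixteen variables $W_{hks}$, where $h,k$ lie in different groups and $s=\pm1$. Its covariance $C_Z$ is obtained by setting $W_{hks}=Z_h-14sZ_k+\xi_{hks}$, with all $Z_h$ and $\xi_{hks}$ independent standard normals.

We assign *loadings* in $\mathbb R^4$ and extend them linearly. The variable $Z_h$ has loading $e_h$, each $W_{hks}$ has loading $0$, and $Y_g$ has loading $\alpha_g$, where
$$\alpha_1=e_1+e_2,\quad\alpha_2=e_1-e_2,\quad\alpha_3=e_3+e_4,\quad\alpha_4=e_3-e_4 .$$
Write $\alpha_{gh}=\langle\alpha_g,e_h\rangle$.

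**A reference law.** Let the $Y$-vectors at the leaves be independent $N(0,C_Y)$. At an internal node put $Y_u=\sum_v(w_v/w_u)Y_v+\xi_u$, with the sum over children and independent $\xi_u\sim N(0,C_Y/2)$. Define the $Z$-side in the same way with $C_Z$, independently of the $Y$-side.

The halves are independent, and the $Y$-vectors in a layer are independent $N(0,C_Y)$. If $o$ is the root above $u$, then $\mathbb E[Y_u\mid\text{roots}]=(w_u/w_o)Y_o$. The same statements hold for $Z$.

The coefficient matrix of the recursion has rows with disjoint supports and norm at most $2^{-1/2}$, so its spectral norm is at most $2^{-1/2}$. The reference covariance therefore has spectrum in $[c,C]$. Its inverse links a node only to itself, its parent, its siblings and its children.

**The two hypotheses.** Keep the marginal law of each side's roots and the conditional law of all other nodes given the roots. For linear forms $\zeta$ in the $Y$-vector and $\zeta'$ in the $Z$-vector, with loadings $\alpha$ and $\alpha'$, set
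$$\operatorname{Cov}_\pm(\zeta_u,\zeta'_v)=\pm\theta\,w_uw_v\langle\alpha,\alpha'\rangle \tag{5}$$
at all roots $u,v$. By the formula for the conditional mean, (5) then holds at all nodes. The law of each side is unchanged. The density relative to the reference law depends only on the roots, so the precision matrix changes only among the $O(K)$ root variables.

**A strong edge.** Let $\Gamma^\pm$ be the covariance of the root variables. The $(Y,Z)$ block of $(\Gamma^\pm)^{-1}$ has the form $\pm J$. The identity $\Gamma^+_{YY}J=-\Gamma^+_{YZ}[(\Gamma^+)^{-1}]_{ZZ}$ gives $c\theta\le\|J\|\le C\theta$. Choose unit vectors $y^\circ,z^\circ$ with $\langle y^\circ,Jz^\circ\rangle=\|J\|$.

Add two variables $X_1,X_2$ of variance one, conditionally independent of the other nodes given the roots, with
$$\operatorname{Cov}(X_1,Y_{\rm roots})=\theta y^\circ,\quad\operatorname{Cov}(X_2,Z_{\rm roots})=\theta z^\circ,\quad\operatorname{Cov}(X_1,X_2)=\theta^2\|J\|,$$
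and $\operatorname{Cov}(X_1,Z_{\rm roots})=\operatorname{Cov}(X_2,Y_{\rm roots})=0$. This defines $\Sigma^\pm$.

Both matrices are within $C\theta$ in spectral norm of the reference covariance extended by $I_2$. Their inverses have $O(K+\lambda)$ nonzero entries per row. This proves part 1 of Proposition 5.

Given all other variables, $X_1$ and $X_2$ have variances at most one and covariance $\theta^2\|J\|\mp\theta^2\|J\|$. Hence $\omega^+_{12}=0$ and $|\omega^-_{12}|\ge2\theta^2\|J\|$. Together with (4) and (5), this proves part 2.

### 5.2. The mechanism

**Innovations.** The *innovation* of a variable is its standardized residual given the variables revealed earlier at the same node and side. The main branch of the mechanism uses only the following cases.

| Variable | Revealed earlier | Innovation | Loading |
|---|---|---|---|
| $Y_g$ | none | $Y_g$ | $\alpha_g$ |
| $Y_j$ | $Y_g$ | $(2Y_j-Y_g)/\sqrt3$ | $(2\alpha_j-\alpha_g)/\sqrt3$ |
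| $W_{hks}$ | none | $W_{hks}/\sqrt{198}$ | $0$ |
| $Z_k$ | $W_{hks}$ | $\zeta^{hks}=\sqrt{99}\,(Z_k+7sW_{hks}/99)$ | $\sqrt{99}\,e_k$ |
| $Z_h$ | $W_{hks},Z_k$ | $\sqrt2\,(Z_h-W_{hks}/2-7sZ_k)$ | $\sqrt2\,(e_h-7se_k)$ |

Call a side *typical* if the following hold in both halves, for each of its innovation forms $\zeta$ in the table.

- **(T1)** $|\zeta_u|\le\lambda$ at every node.
- **(T2)** On each layer, $|\sum w_u\zeta_u|\le2^8\lambda$ and $\sum w_u^2\zeta_u^2\le2^{18}t^2$. On the bulk, $|\sum w\zeta_u|\le\lambda$ and $1/4\le\sum w^2\zeta_u^2\le2$.
- **(T3)** On each $F_\nu$, all partial sums of $\zeta_u$ are at most $\lambda\sqrt m$ in absolute value, and $\sum\zeta_u^2\ge m/2$.

Within each of these sets the $\zeta_u$ are independent standard normals. By (4), the function $(\sum w_u^2\zeta_u^2)^{1/2}$ on a layer has mean at most $2^8$ and Lipschitz constant at most $2^8t/\lambda$. Gaussian concentration, the maximal inequality for Gaussian partial sums and chi-square tail bounds therefore give
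$$\mathbb P_\pm[\text{some side is not typical}]\le C\lambda^{18}e^{-\lambda^2/2}. \tag{6}$$

**Steering.** This subroutine receives a starting value $\Psi_0$ and ordered lists of nodes $\mathcal R,\mathcal B,F_1,\dots,F_L$. *Querying* a node $u$ reveals specified variables there and adds an increment $\delta_u$, computed from revealed values, to the running value $\Psi$. Let $H=C_*t$, where $C_*$ is a large absolute constant.

- **(S1)** Choose the window $[-H,0]$ or $[0,H]$ by a fair coin. Pass through $\mathcal R$, querying each node with probability $1/2$, until $\Psi$ is in the window or the list ends.
- **(S2)** Pass through $\mathcal B$, querying each node with probability $1/2$, until $|\Psi|\le2\lambda w$.
- **(S3)** For $\nu=1,\dots,L$, pass through $F_\nu$, querying each node with probability $m^{-1/2}$, until $|\Psi|\le2^{1-\nu}\lambda w$.

Steering *fails* if a list in (S2) or (S3) ends before its goal is met. Otherwise it ends with $|\Psi|\le2^{-L}$.

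**The four branches.** The mechanism chooses one of the following uniformly at random.

- **I.** Reveal $X_1,X_2$ and the $Y$-side. If that side is not typical, reveal everything.
- **II.** Do the same with the $Z$-side.
- **III.** Choose uniformly a pair consisting of a coordinate of the $Y$-vector and a coordinate of the $Z$-vector with orthogonal loadings. Reveal both at all nodes.
- **IV.** Run the main branch below.

**The main branch.** Draw uniformly a *plan*, which consists of:

- a layer for each side;
- indices $g,h$ in the same group;
- an index $j$ in the other group, and an ordering $(k,l)$ of that other group;
- a sign $s$ and a mode in $\{0,1\}$.

The number of plans is an absolute constant. Put $f=e_h-7se_k$.

On each side we use only the chosen layer and the leaves of the *other* half. These nodes carry independent vectors. On each side, mark every node of the layer and of the bulk in use independently with probability $1/3$. On the $Z$-side, also give each node of the layer and bulk an independent fair sign $s_u$. The nodes of the sets $F_\nu$ are unmarked on the $Z$-side, with $s_u=1$. On the $Y$-side they are unmarked in mode 0 and marked in mode 1.

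Steering with a set of nodes means that $\mathcal R$ is its part in the layer and $\mathcal B$ is its part in the bulk. If a call to steering fails, the mechanism stops.

1. Reveal $Y_g$ at the marked $Y$-nodes. Let $G=\sum w_uY_{u,g}$ over these nodes.
2. Reveal $W_{hks_u}$ and $Z_k$ at the marked $Z$-nodes. Let $U=\sum w_u\zeta_u^{hks_u}$ over these nodes. Steer from $\Psi_0=\alpha_{jk}\alpha_{jl}U$ with the unmarked $Z$-nodes. A query reveals $W_{hls_u}$ and $Z_l$, and has increment $\delta_u=w_u\zeta_u^{hls_u}$.
3. Steer with the unmarked $Y$-nodes in mode 0, and with the marked $Y$-nodes in mode 1. A query reveals $Y_j$. Let $\zeta$ be its innovation and $\beta$ the loading of $\zeta$, so that $\beta=\alpha_j$ in mode 0 and $\beta=(2\alpha_j-\alpha_g)/\sqrt3$ in mode 1. Use
$$\Psi_0=\frac{\alpha_{gh}G}{\langle f,\beta\rangle},\qquad\delta_u=w_u\zeta_u-\theta^2q\,\Psi_0w_u^2 . \tag{7}$$
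Here $q=\sum_i\langle\beta,\mathbf b_i\rangle^2$, where $\mathbf b_i$ is the node weight times the loading of the $i$-th $Z$-innovation revealed in Step 2.
4. Reveal $Z_h$ at the marked $Z$-nodes with $s_u=s$.

Every decision uses only coins and revealed values, so the mechanism is sequential. It does not depend on which hypothesis holds.

### 5.3. The observed data carry almost no information

We prove part 4. The laws of $(X_1,X_2,Y)$ and of $(X_1,X_2,Z)$ do not depend on the hypothesis. Neither does the law of the variables revealed in branch III. So the log-likelihood ratio $\Lambda$ is zero in branches I–III whenever both sides are typical.

Consider any run of branch IV. By Section 2, we may compute $\Lambda$ as if the revealed set had been fixed in advance. For a fixed set, the innovations on each side are independent standard normals, and they are an invertible linear transform of the revealed variables.

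Let $\zeta_i$ and $\zeta'_i$ be the $Y$- and $Z$-innovations. Let $\mathbf a_i$ and $\mathbf b_i$ be their loadings multiplied by their node weights, and put
$$S=\sum\mathbf a_i\zeta_i,\quad P=\sum\mathbf a_i\mathbf a_i^\top,\quad T=\sum\mathbf b_i\zeta'_i,\quad Q=\sum\mathbf b_i\mathbf b_i^\top .$$
By (4), at all times $\|P\|,\|Q\|\le C$ and $\|S\|,\|T\|\le C\|X\|$.

By (5), the cross-covariance of the innovations is $\pm B$, where $B_{ii'}=\theta\langle\mathbf a_i,\mathbf b_{i'}\rangle$. The off-diagonal block of their inverse covariance is $\mp(I-BB^\top)^{-1}B$. The diagonal blocks and the determinant do not depend on the sign. It follows that
$$\Lambda=2\theta\langle\psi,T\rangle,\qquad\psi=(I-\theta^2PQ)^{-1}S. \tag{8}$$

**After Step 2.** Both $S$ and $P$ are supported on the group of $g$, while $T$ and $Q$ are supported on the other group. Hence $\Lambda=0$, even if steering failed. Moreover $\langle\alpha_g,T\rangle=0$ and $\langle\alpha_j,T\rangle=\sqrt{99}\,\alpha_{jl}\Psi$. So if steering succeeded, $|\langle\beta,T\rangle|\le C2^{-L}$.

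**After Step 3.** Let $\sigma=\sum w_u\zeta_u$ and $\tau=\sum w_u^2$ over the nodes queried in this step. Then $S=G\alpha_g+\sigma\beta$, $PQ=\tau\beta\beta^\top Q$ and $q=\beta^\top Q\beta$. For small $\theta$ we have $\theta^2q\tau\le1/2$. Since $Q\alpha_g=0$,
$$\psi=G\alpha_g+\frac{\sigma}{1-\theta^2q\tau}\,\beta .$$
Thus $|\Lambda|\le C|\sigma|\,|\langle\beta,T\rangle|\le C2^{-L}\|X\|$, whether or not this second steering succeeded.

By (7), the running value is $\Psi=\Psi_0(1-\theta^2q\tau)+\sigma$. Since $\langle f,\alpha_g\rangle=\alpha_{gh}$,
$$\langle f,\psi\rangle=\frac{\langle f,\beta\rangle\,\Psi}{1-\theta^2q\tau}.$$
So if Step 4 is reached, $|\langle f,\psi\rangle|\le C2^{-L}$.

**After Step 4.** This step replaces $T$ by $T'=T+\sigma'f$ and $Q$ by $Q'=Q+\tau'ff^\top$, where $|\sigma'|\le C\|X\|$ and $\tau'\le C$. The new vector $\psi'$ satisfies
$$\psi'-\psi=\theta^2\tau'\langle f,\psi\rangle\,(I-\theta^2PQ')^{-1}Pf .$$
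Therefore
$$|\langle\psi',T'\rangle-\langle\psi,T\rangle|\le|\sigma'\langle f,\psi\rangle|+\|\psi'-\psi\|\,\|T'\|\le C2^{-L}\|X\| .$$

Every run of branch IV thus has $|\Lambda|\le C2^{-L}\|X\|$. The total variation distance equals $\mathbb E_+(1-e^{-\Lambda})_+\le\mathbb E_+\min\{1,|\Lambda|\}$. By (6) and $\mathbb E\|X\|\le C\lambda^9$, it is at most
$$C\lambda^{18}e^{-\lambda^2/2}+C\lambda^92^{-\lambda^2}\le e^{-\lambda^2/4}.$$
This proves part 4.

### 5.4. When steering succeeds

From here on the data vector is fixed, and probabilities refer only to the coins of the mechanism. In the next two lemmas, $C'$ and the required size of $\lambda_0$ depend only on the constants in the hypotheses.

**Lemma 6.** *Let $\xi_i$ be independent and centered, with $|\xi_i|\le C\lambda^{-7}$ and total variance $V\in[c,C]$. If $1\le y\le C\lambda$, then $\mathbb P[\sum\xi_i\ge y]\ge e^{-C'y^2}$.*

*Proof.* Let $r=\lceil8y^2/V\rceil=O(\lambda^2)$. Each term has variance at most $V/(2r)$, so the terms can be split into $r$ sets of variance at least $V/(2r)$ each. By the Berry–Esseen theorem, whose error here is $O(\lambda^{-6})$, each set's sum exceeds half its standard deviation with probability at least $1/4$. If all of them do, the total is at least $\sqrt{rV/8}\ge y$. This has probability at least $4^{-r}$. ∎

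**Lemma 7.** *Steering succeeds with probability at least $e^{-C't^2}$ under the following conditions.*

- *(a) On $\mathcal R$, $|\delta_u|\le H$. On $\mathcal B$, $|\delta_u|\le2\lambda w$ and $c\le\sum\delta_u^2\le C$.*
- *(b) On each $F_\nu$, the numbers $\eta_u=\delta_u/w_u$ satisfy $|\eta_u|\le2\lambda$ and $\sum\eta_u^2\ge m/4$, and their partial sums are at most $2\lambda\sqrt m$ in absolute value.*
- *(c) For some sign $\varepsilon$, we have $\varepsilon\Psi_0\le0$ and $\varepsilon\big(\Psi_0+\frac12\sum_{\mathcal R\cup\mathcal B}\delta_u\big)\ge-Ct$.*

*Proof.* Draw all coins in advance. By symmetry assume $\varepsilon=1$, and let $D_{\mathcal B}=\frac12\sum_{\mathcal B}\delta_u$.

*Stage (S1).* With probability $1/2$, the window is $[-H,0]$ if $D_{\mathcal B}\ge0$ and $[0,H]$ if $D_{\mathcal B}<0$. Independently, with probability at least $1/2$, the increments selected in all of $\mathcal R$ sum to at least $\frac12\sum_{\mathcal R}\delta_u$. Assume both events, and let $\Psi_1$ be the value at the end of (S1). We claim that for some sign $\varepsilon'$,
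$$\varepsilon'\Psi_1\le0,\qquad\varepsilon'(\Psi_1+D_{\mathcal B})\ge-\max\{H,Ct\}. \tag{9}$$
If the window was reached, take $\varepsilon'=1$ when $D_{\mathcal B}\ge0$ and $\varepsilon'=-1$ otherwise. If it was not reached, the walk stayed below it, because $\Psi_0\le0$ and the steps are at most $H$. The whole list was then used, and (c) gives (9) with $\varepsilon'=1$.

*Stage (S2).* By (9) and Lemma 6, with probability at least $e^{-C't^2}$ the increments selected in all of $\mathcal B$ would bring $\varepsilon'\Psi$ to a nonnegative value. The steps are at most $2\lambda w$, so the walk then enters $[-2\lambda w,2\lambda w]$.

*Stage (S3).* At level $\nu$, measure $\Psi$ in units of $2^{-\nu}w$. The walk starts within $4\lambda$ of zero, say on the negative side, and succeeds if it reaches or crosses zero. By (b), its mean displacement is at most $2\lambda$ in absolute value at all times. It therefore suffices that its centered part reach $6\lambda$.

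The centered part has independent steps bounded by $2\lambda$ and total variance $V\ge\sqrt m/8$. Stop it when it leaves $(-\sqrt V,6\lambda)$ or the list ends. The stopped value has mean zero and lies in $[-\sqrt V-2\lambda,8\lambda]$. So it exits at the bottom with probability at most $8\lambda/\sqrt V$, and its second moment is at most $8\lambda(\sqrt V+2\lambda)$. By optional stopping, this second moment is at least $V$ times the probability of no exit.

Each level thus fails with conditional probability at most $C\lambda m^{-1/4}=C\lambda^{-9/4}$. All $L=\lambda^2$ levels succeed with probability at least $1/2$. ∎

### 5.5. Every pair is observed

We prove part 3. Branches I and II reveal each variable with probability at least $1/4$. They also cover every pair within one side, every pair that involves $X_1$ or $X_2$, and all pairs when a side is not typical. Branch III covers pairs with orthogonal loadings, with probability at least $c$.

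It remains to treat a pair $Y_{u^\circ,g}$, $Z_{v^\circ,h}$, with $g,h$ in the same group, when both sides are typical. Consider plans with these indices $g,h$ and with the layers that contain the *target* nodes $u^\circ$ and $v^\circ$.

On either side, let $A$ be the part of the marked sum ($G$ or $U$) that comes from the layer and the bulk. Let $D=\frac12\sum_{\mathcal R\cup\mathcal B}w_u\zeta_u$, where $\zeta_u$ is the innovation used in that side's steering increments. Let $\bar A$ and $\bar D$ be their means over the marks and signs. These means do not depend on the plan's sign $s$. We take $\operatorname{sgn}0=1$.

**Lemma 8.** *On either side, for any such plan, the following hold together with probability at least $e^{-Ct^2}$. The target node is marked, on the $Z$-side with sign $s$, and*
$$\operatorname{sgn}(\bar A)\,A\ge1,\qquad|A-\bar A|+|D-\bar D|\le Ct,\qquad\sum_{\mathcal B}w^2\zeta_u^2\ge\tfrac1{24}.$$

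*Proof.* The target has the required mark and sign with probability at least $1/6$. Condition on this. By (T1) and (4), the conditioning changes the means by at most $Ct$. By (T2) and Chebyshev's inequality, with probability at least $1/2$ the layer's contributions to $A$ and $D$ are both within $C_1t$ of their unconditional means.

The bulk is independent of the layer. Its contribution to $A$ has terms bounded by $\lambda w\le\lambda^{-7}$. Each term vanishes with probability at least $2/3$, so its variance is at least two thirds of its second moment. By (T2) the total variance lies in $[c,C]$. By Lemma 6, this contribution deviates from its mean by at least $(C_1+1)t$, in the direction $\operatorname{sgn}\bar A$, with probability at least $e^{-C_2t^2}$.

By Hoeffding's inequality and (T2), the bulk's contribution to $A$ or $D$ deviates by more than $C_3t$ with probability at most $4e^{-cC_3^2t^2}$. The sum $\sum_{\mathcal B}w^2\zeta_u^2$ has mean at least $1/12$, and the squared ranges of its terms add up to at most $C\lambda^{-14}$. So it is below $1/24$ with probability at most $e^{-c\lambda^{14}}$. Since $t\le\lambda$, for large $C_3$ and $\lambda_0$ these exceptions have total probability at most $\frac12e^{-C_2t^2}$. The lemma follows. ∎

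We now choose the rest of the plan as a function of the fixed data.

**The $Z$-side.** For $i$ in the group that does not contain $h$, let
$$\mu_i=\tfrac12\sum w_u\big(\zeta_u^{h,i,+1}+\zeta_u^{h,i,-1}\big),$$
summed over the layer and the bulk. Order that group as $(k,l)$ with $|\mu_k|\le|\mu_l|$. Then $\bar A=\mu_k/3$ and $\bar D=\mu_l/3$, so $|\bar A|\le|\bar D|$.

The product $\alpha_{jk}\alpha_{jl}$ takes both signs as $j$ ranges over the group. Choose $j$ so that $\alpha_{jk}\alpha_{jl}\operatorname{sgn}\bar A=-\operatorname{sgn}\bar D$. On the event of Lemma 8, condition (c) of Lemma 7 then holds in Step 2 with $\varepsilon=\operatorname{sgn}\bar D$. Conditions (a) and (b) follow from that event and (T1)–(T3).

**The $Y$-side.** Let $\bar y_i=\sum w_uY_{u,i}$ over the layer and the bulk. On this side $\bar A=\bar y_g/3$, and
$$\bar D=\bar y_j/3\ \text{ in mode 0},\qquad\bar D=(2\bar y_j-\bar y_g)/(6\sqrt3)\ \text{ in mode 1}.$$
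Choose mode 0 if $|\bar y_j|\ge|\bar y_g|/4$, and mode 1 otherwise. In both cases $|\bar D|\ge|\bar A|/(4\sqrt3)\ge|\bar A|/7$.

The inner product $\langle f,\beta\rangle$ equals $-7s\alpha_{jk}$ in mode 0 and $-(14s\alpha_{jk}+\alpha_{gh})/\sqrt3$ in mode 1. Its absolute value is at least 7, and its sign changes with $s$. Put $\varepsilon=\operatorname{sgn}\bar D$, and choose $s$ so that $\alpha_{gh}\operatorname{sgn}(\bar A)/\langle f,\beta\rangle$ has sign $-\varepsilon$. None of the earlier choices depended on $s$.

By (T3), the sets $F_\nu$ contribute at most $w\lambda\sqrt m<1$ to $G$. On the event of Lemma 8, the starting value in (7) therefore satisfies
$$\varepsilon\Psi_0\le0,\qquad|\Psi_0|\le|\bar D|+Ct\le C\lambda,\qquad\varepsilon(\Psi_0+D)\ge-Ct .$$
The correction $-\theta^2q\Psi_0w_u^2$ in (7) is zero or has sign $\varepsilon$, so condition (c) holds.

Whatever the outcome of Step 2, we have $0\le q\le C$. On the layer, the correction is at most $C\lambda/K\le Ct$ in absolute value, with a constant that does not depend on $C_*$. On the leaves it is at most $C\lambda^{-7}w_u$, so it changes the partial sums in (b) by at most $C\lambda^6\le\lambda\sqrt m$. Hence (a) and (b) hold in Step 3 when $C_*$ and $\lambda_0$ are large.

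**Conclusion.** Branch IV draws this plan with probability at least $c$. The events of Lemma 8 on the two sides are independent. Given them, Lemma 7 applies to Step 2, and then to Step 3 for every successful outcome of Step 2. When both succeed, $Y_{u^\circ,g}$ is revealed in Step 1 and $Z_{v^\circ,h}$ in Step 4. Since $t\ge1$, the pair is observed with probability at least $e^{-C_0t^2}=e^{-C_0\lambda^2/K}$. This completes the proof of Proposition 5. ∎

## 6. Discussion and extensions

Under pairwise positivity, the large statistical gap lies between MCAR and MAR. Dropping the MAR assumption costs only a constant factor in the covariance rate, and a constant factor in the exponent of the sample complexity for precision matrices. This is consistent with the asymptotic theory of ignorable likelihoods. For the mechanism of Theorem 2, that theory becomes relevant only after exponentially many samples.

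A stronger positivity condition does make weighting work. Suppose that a known MAR mechanism satisfies $\mathbb P[a,b\in R\mid X,\,R\setminus\{a,b\}]\ge\gamma^2$. The weight
$$\mathbb 1\{a,b\in R\}\sum_{R\setminus\{a,b\}\subseteq r\subseteq R}\frac{\pi(r\mid X)}{\pi(R\mid X)}$$
depends only on observed values, is at most $\gamma^{-2}$, and has mean one given $X$. By Bernstein's inequality, the weighted sample covariance has element-wise error $O\big(M\sqrt{\log p/(n\gamma^2)}\big)$ once $n\ge C\gamma^{-2}\log p$. So the extension proposed by Kolar and Xing holds when positivity is also conditional on the rest of the pattern, and fails when it is conditional on the data alone.

Three questions remain. First, we have not optimized constants: $\gamma_0$ is small and $M_0$ is large, and the results say nothing about $\gamma$ close to one. Second, the hard graphs contain weak edges in addition to the strong edges that cannot be detected, so we make no claim about models in which every edge is strong. Third, we do not know whether the exponential lower bound persists when positivity is required for all sets of a fixed size greater than two.
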